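\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}

\title{Alternating uniqueness and non-uniqueness in the reconstruction of the phonon reflection coefficient of a thick film}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reflection coefficient of an interface between two solids depends on the phonon frequency, and it is inferred from temperatures measured on the surface of the top film. In the experiment that Gamba, Li and Nair used to test stochastic gradient descent (SGD), the film is driven by one steady source per frequency and the temperature is read once, at a time $T$. We ask whether these data determine the coefficient. We work in their model, with frequencies in a compact subset of $(0,\infty)$.

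For a film that is $L$ mean free paths thick, with $L$ large, the answer depends on $\nu=(L^3/DT)^{1/2}$, where $D$ is the diffusivity. If $\tan\nu>0$, the data determine the coefficient. If $\tan\nu<0$, there are distinct coefficients with exactly the same data. We prove this for bounded $\nu$ that stays away from the positive multiples of $\pi/2$, provided there are enough frequencies. Waiting longer can thus destroy uniqueness, and the last failure occurs at $T\approx 4L^3/(\pi^2D)$, long after the diffusion time. In the last window of failure, an open set of coefficients is not identifiable, the tangential cone condition fails, and on a finite frequency grid SGD can converge to a wrong coefficient.
\end{abstract}

\section{Introduction}

An interface between two solids resists the flow of heat because it reflects phonons. The reflected fraction $\eta(\omega)$ varies with the frequency $\omega$ and cannot be observed directly. Experimentalists heat the free surface of the top film, record its temperature, and fit the phonon transport equation to the record~\cite{Hua}.

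Gamba, Li and Nair~\cite{GLN} cast this fit as a least squares problem and solved it by SGD. Their convergence analysis is local. It rests on the tangential cone condition~\cite{HNS,JZZ}, which they derive from an assumed lower bound on the difference of two data sets. That assumption contains uniqueness, a question they leave open. Their computations suggest that more is true. With one steady monochromatic source for each of $40$ frequencies and a single temperature reading for each source, SGD found the coefficient from every initial guess they report, and the loss appeared convex on a two-parameter family. The experiment has exactly as many data as unknowns, so one may hope to remove the assumption and make the theory global.

In this article we determine how far this is possible for thick films. Let $L$ be the thickness in mean free paths, $D$ the diffusivity, $T$ the reading time, and
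\begin{equation}\label{eq:nu}
\nu=\Big(\frac{L^3}{DT}\Big)^{1/2}.
\end{equation}
Suppose that the frequencies lie in a compact subset of $(0,\infty)$, that there are at least $2N+1$ of them, and that $\nu<(N+\frac12)\pi$ stays away from the positive multiples of $\pi/2$. We prove that, for large $L$, \emph{the experiment determines every coefficient $0\le\eta\le1$ if and only if $\tan\nu>0$}. We also prove that every continuous coefficient with values in $(0,1)$ shares its data with another one at a suitable reading time, and that the distance between the two does not shrink as $L$ grows. Hence no method can recover the coefficient from these data at all reading times. In the window $\pi/2<\nu<\pi$ we show in addition that the cone condition, the convexity of the loss and the global convergence of SGD to the true coefficient all fail.

The time scale $L^3$ comes from a competition between two signals. The value $\eta(\omega)$ affects the reading for the same frequency directly, through phonons that cross the film without colliding. This signal has size about $e^{-L}$. The coefficient also affects all readings through the diffusion modes of the film. The $j$th mode has size about $\exp(-D\xi_j^2T/L^2)$, where $\xi_j\in[(j-\frac12)\pi,j\pi]$ depends on $\eta$. It exceeds $e^{-L}$ exactly when $\xi_j<\nu$. We show that each such mode reverses the orientation of the data map. If $\tan\nu>0$, the number of these modes is the same for all coefficients. If $\tan\nu<0$, it is not, and the map cannot be injective.

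We note the limits of these results. We do not compute how large $L$ must be, and we claim nothing about the thin film simulated in~\cite{GLN}. The proofs use the fact that, in this model, the mean free path is the same for all frequencies. When uniqueness holds, our stability constant is exponentially large in $L$.

The closest earlier work concerns richer data. Li and Sun~\cite{LS} proved that the full map from sources to surface temperature determines $\eta$, by isolating a ballistic signal with concentrated sources. Chen, Gamba, Li and Nair~\cite{CGLN} showed that the stability of this reconstruction deteriorates in the diffusive regime. SGD has also been applied to the relaxation time~\cite{CGLW}. For radiative transfer, the loss of stability in thick media is studied in~\cite{LLU,ZZ,DFRV,Bal}. In particular, Bal~\cite{Bal} identifies an exponentially small floor carried by particles that do not diffuse, which is the analogue of our first signal. These instability results produce close data, whereas we produce equal data. For parabolic equations, Isakov~\cite{Isakov} showed that final time data can fail to determine a source. We are not aware of an earlier non-uniqueness theorem for the present experiment, or of an earlier appearance of the criterion $\tan\nu>0$.

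Our tools are classical. We use the Milne problem~\cite{BSS}, Krein's index theorem~\cite{Krein}, and Krasnosel'skii's principle that a change of index forces additional solutions~\cite{Kras}. The main work is to reduce the difference of two data sets to a Hankel matrix, with an error smaller than the ballistic signal and uniformly over all pairs of coefficients.

The paper is organized as follows. Section~\ref{sec:setup} presents the model and the results. Section~\ref{sec:secant} derives a formula for the difference of two data sets, and Section~\ref{sec:thick} analyzes it for thick films. Uniqueness and non-uniqueness are proved in Section~\ref{sec:proofs}, and the consequences for SGD in Section~\ref{sec:sgd}. The appendix treats the half-line problem.

\section{Model and the inverse problem setup}\label{sec:setup}

\subsection{The transport equation and the data}

The linearized model of~\cite{GLN} has group velocity $\omega$, relaxation time $1/\omega$ and equilibrium $g^*(\omega)=\omega^2e^\omega/(e^\omega-1)^2$. After the phonon density is divided by $g^*$, it reads
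\begin{equation}\label{eq:pte}
\begin{cases}
\partial_tu+\mu\omega\,\partial_xu=\omega(\theta-u),\qquad \theta=\frac12\int\!\int_{-1}^1u\,\rd\mu\,\rd m(\omega), & 0<x<L,\\
u(t,0,\mu,\omega)=f(\omega),\qquad u(t,L,-\mu,\omega)=\eta(\omega)\,u(t,L,\mu,\omega), & \mu>0,
\end{cases}
\end{equation}
with $u=0$ at $t=0$. Here $\theta$ is the temperature, and $m$ is the probability measure proportional to $\omega g^*\rd\omega$ on the frequency band, or a quadrature of it. We allow any probability measure $m$ with compact support $\Omega\subset(0,\infty)$. We write $\bar h=\int h\,\rd m$, and the diffusivity is
\[
D=\Big(3\int\omega^{-1}\rd m\Big)^{-1}.
\]

A coefficient is \emph{admissible} if $\eta\in L^\infty(m)$ and $0\le\eta\le1$. We let $\cU=\{\eta\in C(\Omega):0<\eta<1\}$. For bounded $f$, integration along characteristics and iteration give the mild solution of~\eqref{eq:pte}. It is bounded, and it is nondecreasing in $t$ if $f\ge0$. By Lemma~\ref{lem:secant} below, there is a function $d(\eta)\in L^\infty(m)$ such that
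\[
\theta(T,0)=\int f\,d(\eta)\,\rd m\qquad\text{for all } f\in L^\infty(m).
\]
Thus $d(\eta)(\omega)$ is the reading at time $T$ for a monochromatic source of frequency $\omega$. When $\Omega$ is a grid, these are the data of Examples I and II in~\cite[Section 5]{GLN}, up to known positive factors. Two distinct admissible coefficients with the same data are called \emph{twins}.

\subsection{Main results}

We fix an integer $N\ge1$ such that $\Omega$ has at least $2N+1$ points. Any $N$ is allowed for a continuous band, and $N=19$ is allowed for $40$ frequencies. We also fix $\delta\in(0,\pi/4)$ and a function $\zeta\in C(\Omega)$ with $0<\zeta\le1$, which will be the shape of a transmission coefficient $1-\eta$. Constants, and the meaning of ``$L$ large'', may depend on $m,N,\delta,\zeta$. Recall that $\nu$ is defined by~\eqref{eq:nu}.

\begin{theorem}\label{thm:main}
For $L$ large and $1\le k\le N$, the following hold.
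\begin{enumerate}
\item[(a)] If $0<\nu\le\frac\pi2-\delta$ or $k\pi+\delta\le\nu\le(k+\frac12)\pi-\delta$, then all admissible $\eta_1,\eta_2$ satisfy
\[
\|\eta_1-\eta_2\|_\infty\le CL^2e^L\,\|d(\eta_1)-d(\eta_2)\|_\infty .
\]
\item[(b)] If $(k-\frac12)\pi+\delta\le\nu\le k\pi-\delta$, then for every $r\in(0,\frac12]$ there is $\vartheta\in(0,\frac12)$ such that $\eta_1=1-\vartheta\zeta$ has a twin $\eta_2\in\cU$ with
\[
\Big\|\frac{\eta_2-\eta_1}{1-\eta_1}\Big\|_\infty=r .
\]
\item[(c)] For $\nu$ as in (b), every admissible $\eta$ that has a twin satisfies
\[
\tfrac34L(1-\bar\eta)=-\nu\cot\nu+o(1),\qquad\text{uniformly as }L\to\infty .
\]
\end{enumerate}
\end{theorem}

By (c), the coefficients that are not identifiable at a given time lie in a thin layer. This layer moves with $T$, and it meets every coefficient in $\cU$.

\begin{theorem}\label{thm:every}
Let $\eta_1\in\cU$ and $0<r_0<\min(\min\eta_1,1-\max\eta_1)$. Let $L$ be large, depending also on $\eta_1$ and $r_0$. Then for every $1\le k\le N$ and $r\in(0,r_0]$ there is a reading time with $|\nu-k\pi|<\delta$ at which $\eta_1$ has a twin $\eta_2\in\cU$ with $\|\eta_2-\eta_1\|_\infty=r$.
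\end{theorem}

At such a time, any reconstruction method errs by at least $r/2$ on $\eta_1$ or on $\eta_2$, even with exact data. The theorem applies, for example, to the reference profile used in~\cite{GLN}.

The last theorem concerns the minimization problem. The tangential cone condition on a subset of $\cU$ asks for a constant $c_{\rm tc}<1$ such that
\begin{equation}\label{eq:tcc}
\|d(\eta)-d(\tilde\eta)-d'(\tilde\eta)(\eta-\tilde\eta)\|\le c_{\rm tc}\|d(\eta)-d(\tilde\eta)\|
\end{equation}
for all $\eta,\tilde\eta$ in that subset. The norm will not matter. The componentwise condition in~\cite[Section 4.2]{GLN} implies~\eqref{eq:tcc}. When $\Omega=\{\omega_1,\dots,\omega_I\}$ and $\eta_*$ is the true coefficient, the loss and the SGD iteration are
\[
\mathcal L=\frac1I\sum_{i=1}^I\mathcal L_i,\qquad \mathcal L_i(\eta)=c_i\,|d(\eta)(\omega_i)-d(\eta_*)(\omega_i)|^2,\qquad \eta^{n+1}=\eta^n-\epsilon\nabla\mathcal L_{i_n}(\eta^n).
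\]
Here the $c_i$ are positive weights, and the $i_n$ are independent and uniform.

\begin{theorem}\label{thm:fold}
Let $\frac\pi2+\delta\le\nu\le\pi-\delta$ and let $L$ be large.
\begin{enumerate}
\item[(a)] There is a constant $C_0$ with the following property. If $\eta_1,\eta_2\in\cU$ are twins and $\|\eta_1-\eta_2\|_\infty\ge C_0L^{-2}$, then no third admissible coefficient has their data, and $d'$ is invertible at both.
\item[(b)] There is a nonempty open subset of $\cU$ in which every coefficient has exactly one twin.
\item[(c)] For some $\vartheta\in(0,\frac12)$, condition~\eqref{eq:tcc} fails in every neighborhood of $1-\vartheta\zeta$.
\item[(d)] Let $\Omega$ be finite, and let $\eta_*$ lie in the set constructed for (b), with twin $\eta'$. Then $\mathcal L$ is not convex. There is $\rho_0>0$ such that, for all sufficiently small steps $\epsilon>0$, SGD started at $\eta^0$ with $|\eta^0-\eta'|<\rho_0$ converges to $\eta'$ with probability at least $1-|\eta^0-\eta'|^2/\rho_0^2$.
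\end{enumerate}
\end{theorem}

\begin{remark}
In the windows of Theorem~\ref{thm:main}(a), the derivative $d'$ is invertible throughout $\cU$, by Proposition~\ref{prop:key}. Hence $\mathcal L$ has no critical point in $\cU$ other than $\eta_*$. In the windows of (b), part (c) shows that two readings determine $\eta$ for large $L$, provided their values of $\nu\cot\nu$ differ by a fixed amount.
\end{remark}

\section{The difference of two data sets}\label{sec:secant}

We take the Laplace transform in time, with variable $s$, and put $\sigma=1+s/\omega$. The exponential integrals are $E_n(y)=\int_0^1\mu^{n-2}e^{-y/\mu}\rd\mu$. We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_m$ for the bilinear pairings in $x$ and in $\omega$, and $a\otimes b$ for the operator $h\mapsto a\,(b,h)_m$.

Define
\begin{gather*}
\sk_s(x)=\tfrac12\int E_1(\sigma|x|)\,\rd m,\qquad H_h(x,y)=\tfrac12\int h\,E_1(\sigma(2L-x-y))\,\rd m,\\
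K_\eta(x,y)=\sk_s(x-y)+H_\eta(x,y),\qquad e_\eta(\omega,x)=\tfrac12E_2(\sigma x)+\tfrac12\eta(\omega)E_2(\sigma(2L-x)).
\end{gather*}
The kernels are symmetric, and they define compact operators on $L^2(0,L)$. Solving the transformed equation along characteristics and averaging gives
\begin{equation}\label{eq:peierls}
\hat\theta=K_\eta\hat\theta+\frac1s\int f\,e_\eta\,\rd m .
\end{equation}
We write $R_\eta=(1-K_\eta)^{-1}$ when this inverse exists.

\begin{lemma}\label{lem:sector}
There are $s_1,C>0$, independent of $L$ and of the admissible $\eta$, such that
\[
\|R_\eta(s)\|\le\frac{C}{\min(1,|s|)}\qquad\text{if } s\ne0\text{ and }\re s\ge-\min(|s|/2,s_1).
\]
\end{lemma}

\begin{proof}
Extend a unit vector of $L^2(0,L)$ evenly and oddly across $x=L$, and normalize the extensions. For each $\omega$, the Hermitian form of $K_\eta$ is a convex combination, with weights $(1\pm\eta)/2$, of the forms of convolution with $\frac12E_1(\sigma|x|)$ at the two extensions. By Plancherel's theorem, the numerical range of $1-K_\eta$ consists of averages over $\xi\in\mathbb R$ and $\omega\in\Omega$ of
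\begin{equation}\label{eq:symbol}
1-\frac12\int_{-1}^1\frac{\rd\mu}{\sigma+i\mu\xi}=\frac{s}{\omega\sigma}+\int_0^1\frac{\mu^2\xi^2\,\rd\mu}{\sigma(\sigma^2+\mu^2\xi^2)} .
\end{equation}
For small $s$, the last integrand has argument $O(|s|)$. Since $|\arg s|\le2\pi/3$, multiplying~\eqref{eq:symbol} by $e^{-i\arg(s)/2}$ gives a real part of at least $c|s|$.

Now let $|s|$ be bounded below and $\re s\ge0$. With $y=s/\omega+i\mu\xi$ we have $\re\frac{y}{1+y}\ge|y|^2/(1+|y|)^2$, and $|y|\ge|s|/\omega$ for one of $\pm\mu$. So the real part of~\eqref{eq:symbol} is at least $c$. This persists for $\re s\ge-s_1$ if $s_1$ is small, because the derivative in $s$ is bounded.
\end{proof}

Set $w_\eta=R_\eta K_\eta(\cdot,0)$ and $\chi_\eta=\delta_0+w_\eta$, where $\delta_0$ is the unit mass at $x=0$. Then $w_\eta=K_\eta\chi_\eta$. With integrals over the line $\re s=1$, define
\begin{align*}
A_\eta&=\frac12+\frac1{2\pi i}\int\frac{e^{sT}}{2s}\big(w_\eta,E_2(\sigma\,\cdot)\big)\,\rd s,\qquad
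B_\eta=\frac1{2\pi i}\int\frac{e^{sT}}{2s}\big(\chi_\eta,E_2(\sigma(2L-\cdot))\big)\,\rd s,\\
S(\eta_1,\eta_2)h&=B_{\eta_1}h+\frac1{2\pi i}\int\frac{e^{sT}}{s}\,Q(s)h\,\rd s,\qquad Q(s)h=\big(R_{\eta_2}e_{\eta_2},H_h\chi_{\eta_1}\big).
\end{align*}
The bound $|E_2(y)|\le Ce^{-\re y}/(1+|y|)$, valid for $\re y\ge0$, gives
\begin{equation}\label{eq:decay}
\|E_2(\sigma\,\cdot)\|_{L^2(0,\infty)}\le C|\sigma|^{-1/2},\qquad |E_2(\sigma y)|\le C|\sigma|^{-1}e^{-y\re\sigma}\quad(y\ge1)
\end{equation}
for $\re\sigma\ge\frac12$. Hence the integrals converge absolutely.

\begin{lemma}\label{lem:secant}
The data are $d(\eta)=A_\eta+\eta B_\eta$, and
\begin{equation}\label{eq:secant}
d(\eta_1)-d(\eta_2)=S(\eta_1,\eta_2)(\eta_1-\eta_2).
\end{equation}
The map $(\eta,T)\mapsto(A_\eta,B_\eta)\in C(\Omega)^2$ is continuous, with precompact range when $T$ stays in a compact subset of $(0,\infty)$. On $\cU$ the map $d$ is real analytic, $d'(\eta)=S(\eta,\eta)$, and $S(\eta,\eta)-B_\eta$ is compact on $C(\Omega)$.
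\end{lemma}

\begin{proof}
Evaluating~\eqref{eq:peierls} at $x=0$ and using the symmetry of $R_\eta$ gives $\hat\theta(0)=s^{-1}\int f\,(\chi_\eta,e_\eta)\,\rd m$. So $\theta(T,0)=\int f(A_\eta+\eta B_\eta)\,\rd m$ for almost every $T$. For $f\ge0$ the left side is monotone in $T$ and the right side is continuous. Equality therefore holds for every $T>0$, and then for every $f$ by linearity.

With $h=\eta_1-\eta_2$ we have $w_{\eta_1}-w_{\eta_2}=R_{\eta_2}H_h\chi_{\eta_1}$. Inserting this into
\[
(\chi_{\eta_1},e_{\eta_1})-(\chi_{\eta_2},e_{\eta_2})=(\chi_{\eta_1},e_{\eta_1}-e_{\eta_2})+(w_{\eta_1}-w_{\eta_2},e_{\eta_2})
\]
proves~\eqref{eq:secant}.

On $\re s=1$, the objects $R_\eta$ and $w_\eta$ are uniformly bounded and uniformly analytic in $\eta$. This gives the continuity, the analyticity and the formula for $d'$. Apart from a factor $\eta_2(\omega)$ in $Q$, the integrands depend on $\omega$ only through $E_2$. Dominated convergence gives equicontinuity in $\omega$, and the compactness statements follow.
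\end{proof}

\section{Properties of the equation in a thick film}\label{sec:thick}

From now on $L$ is large and $\nu\le(N+\frac12)\pi$. We write $X=O^*(Y)$ if, for every $\varepsilon>0$, the size of $X$ is at most $e^{\varepsilon L}Y$ for all large $L$. All estimates are uniform in $T$ and in the admissible coefficients. The constant $c>0$ may decrease from line to line. We use the scaled variables
\[
z=-sL^2/D,\qquad \tau=L/\nu^2\ge cL,\qquad\text{so that}\qquad e^{sT}=e^{-\tau z}.
\]

\subsection{Boundary layers}

For small $s$, the implicit function theorem gives a holomorphic solution $\kappa^2=-s/D+O(s^2)$ of
\[
\int\!\!\int_0^1\frac{\sigma}{\sigma^2+\mu^2\kappa^2}\,\rd\mu\,\rd m=1 .
\]
The functions $v=\alpha\cos\kappa x+\beta\kappa^{-1}\sin\kappa x$ then satisfy $\sk_s*v=v$ on $\mathbb R$. We call them \emph{modes}.

For $\gamma\in(0,1)$, let $X_\gamma$ be the space with norm $\|\rho\|_\gamma=\|e^{\gamma x}\rho\|_{L^2(0,\infty)}$. On the half-line, let $K^+_\eta$ have the kernel $\sk_s(x-y)+\frac12\int\eta E_1(\sigma(x+y))\,\rd m$, and define
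\[
\cT_\eta(s):\mathbb C^2\times X_\gamma\to X_\gamma\times\mathbb C,\qquad (\alpha,\beta,\rho)\mapsto\big((1-K_\eta^+)(v+\rho),\ \alpha+\beta\big).
\]
For small $s$ we have
\begin{equation}\label{eq:HS}
e^{\gamma(x+y)}\sup_\omega|E_1(\sigma(x+y))|\in L^2\big((0,\infty)^2\big),\qquad e^{\gamma|x|}\sk_s\in L^1(\mathbb R),
\end{equation}
with uniform bounds and some room in the exponent. Hence $\cT_\eta(s)$ is holomorphic and uniformly bounded near $s=0$. The operator $\cT_\eta(0)$ depends only on $\bar\eta$, and it is affine in $\bar\eta$.

We use the subscript $\circ$ for the coefficient $\eta\equiv0$, which describes the surface $x=0$. Let $\psi_\eta=v_\eta+\rho_\eta$ correspond to $\cT_\eta(s)^{-1}(0,1)$, and let $\alpha_\eta(s),\beta_\eta(s)$ be the coefficients of $v_\eta$. Let $\ell_s(F)$ be the $\alpha$-component of $\cT_\circ(s)^{-1}(F,0)$. The next lemma justifies these definitions and is proved in the appendix.

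\begin{lemma}\label{lem:half}
For each $\gamma\in(0,1)$, the inverse $\cT_\eta(s)^{-1}$ exists, is holomorphic and is bounded in a disc about $s=0$, uniformly in $\eta$. At $s=0$ the following hold.
\begin{enumerate}
\item[(i)] $\psi_\eta>0$, and $\psi_\eta\equiv1$ if $\bar\eta=1$.
\item[(ii)] $\beta_\eta(0)$ is comparable to $1-\bar\eta$, and $\beta_\eta(0)=\frac34(1-\bar\eta)+O((1-\bar\eta)^2)$.
\item[(iii)] $\ell_0(F)=c_*(F,\psi_\circ)$ for a real constant $c_*\ne0$.
\item[(iv)] If $\bar\eta=1$, the $\beta$-component of $\cT_\eta(0)^{-1}(F,0)$ is $-3\int_0^\infty F$.
\end{enumerate}
\end{lemma}

The spaces $X_\gamma$ are nested, so $\psi_\eta$ and $\ell_s$ do not depend on $\gamma$ for small $s$. The two layers are matched through the Wronskian
\[
W_\eta(s)=\beta_\circ v_\eta(L)+\alpha_\circ v_\eta'(L).
\]
Define the Biot number $\Bi=L\beta_\eta(0)$, and put $q=\Bi/(1+\Bi)$. For bounded $z$ we have $\kappa^2L^2=z+O(L^{-2})$ and $\beta_\eta(s)=\Bi/L+O(L^{-2})$. Therefore
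\begin{equation}\label{eq:W}
W_\eta=\beta_\circ(0)(1+\Bi)\big(Y_q(z)+O(1/L)\big),\qquad Y_q(z)=(1-q)\cos\sqrt z+q\,\frac{\sin\sqrt z}{\sqrt z}.
\end{equation}
The zeros of $Y_q$ are the eigenvalues of $-\rd^2/\rd x^2$ on $(0,1)$ with the conditions $y(0)=0$ and $(1-q)y'(1)+qy(1)=0$. They are real and simple, and we denote them by $\xi_j(\eta)^2$. They satisfy
\begin{equation}\label{eq:xi}
\xi_j\cot\xi_j=-\Bi ,
\end{equation}
and $\xi_j$ increases continuously from $(j-\frac12)\pi$ to $j\pi$ as $q$ goes from $0$ to $1$.

We call $z$ \emph{regular} for $\eta$ if it lies in a fixed bounded set and at a fixed positive distance from all $\xi_j(\eta)^2$. By~\eqref{eq:W} and compactness in $q\in[0,1]$, we have $c\le|W_\eta|\le CL$ at regular points. By Rouch\'e's theorem, the zeros of $W_\eta$ with bounded $z$ are simple, and they equal $\xi_j(\eta)^2+o(1)$, one for each $j$. They are real because $W_\eta$ is real on the real axis.

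\begin{lemma}\label{lem:slab}
If $z$ is regular for $\eta$, then $R_\eta$ exists and $\|R_\eta\|=O^*(1)$. Moreover, for each $\gamma\in(0,1)$ and $F\in X_\gamma$,
\begin{equation}\label{eq:slab}
\Big\|e^{-\gamma(L-x)}\Big(R_\eta F-\frac{\ell_s(F)}{W_\eta}\,\psi_\eta(L-x)\Big)\Big\|_{L^2(0,L)}=O^*(e^{-\gamma L})\|F\|_\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Given $F^l,F^r\in X_\gamma$, we look for one mode $v$ and for $\rho^l,\rho^r\in X_\gamma$ such that
\[
(1-K_\circ^+)(v+\rho^l)=F^l,\qquad (1-K_\eta^+)\big(v(L-\cdot)+\rho^r\big)=F^r .
\]
Let $v^l$ and $v^r$ be the mode parts of $\cT_\circ^{-1}(F^l,0)$ and $\cT_\eta^{-1}(F^r,0)$. We may add $t^l\psi_\circ$ and $t^r\psi_\eta$ to these two solutions. So we need
\begin{equation}\label{eq:match}
v=v^l+t^lv_\circ=(v^r+t^rv_\eta)(L-\cdot).
\end{equation}
Matching values and derivatives at $x=0$ gives a $2\times2$ system with entries $O(L)$ and determinant $\pm W_\eta$. Thus $v(0)$, $v'(0)$, $\|\rho^l\|_\gamma$ and $\|\rho^r\|_\gamma$ are $O^*(\|F^l\|_\gamma+\|F^r\|_\gamma)$.

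Put $\tilde\rho=\rho^r(L-\cdot)$ and $\Theta=v+\rho^l+\tilde\rho$ on $(0,L)$. On the real line,
\[
1_{(0,L)}\Theta=1_{x>0}(v+\rho^l)+1_{x<L}(v+\tilde\rho)-v-1_{x>L}\rho^l-1_{x<0}\tilde\rho .
\]
Extend the kernel of $H_\eta$ to $y<0$ by the same formula. On $(0,L)$ we obtain
\[
(1-K_\eta)\Theta-F^l-F^r(L-\cdot)=\sk_s*\big(1_{x>L}\rho^l+1_{x<0}\tilde\rho\big)+H_\eta\big(1_{x<0}(v+\tilde\rho)-1_{(0,L)}\rho^l\big).
\]
By~\eqref{eq:HS}, the $L^2$ norm of the right side is $O^*(e^{-\gamma L})(\|F^l\|_\gamma+\|F^r\|_\gamma)$.

Any $F\in L^2(0,L)$ can be cut at $L/2$ and written as $F^l+F^r(L-\cdot)$, with $\|F^l\|_\gamma,\|F^r\|_\gamma\le e^{\gamma L/2}\|F\|$. The error is then $O^*(e^{-\gamma L/2})\|F\|$. So $1-K_\eta$ has a right inverse of norm $O^*(e^{\gamma L/2})$, which is an inverse because $K_\eta$ is compact. Since $\gamma$ may be arbitrarily small, $\|R_\eta\|=O^*(1)$.

Finally take $F^l=F$ and $F^r=0$, so that $\Theta=t^r\psi_\eta(L-\cdot)+\rho^l$. Compute $\beta_\circ v(0)-\alpha_\circ v'(0)$ from both expressions in~\eqref{eq:match}. Since $\alpha_\circ+\beta_\circ=1$ and the coefficients of $v^l$ sum to zero, the result is $\ell_s(F)=t^rW_\eta$. Both $R_\eta F-\Theta$ and $\rho^l$ contribute $O^*(e^{-\gamma L})\|F\|_\gamma$ to~\eqref{eq:slab}.
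\end{proof}

\subsection{Expansion in diffusion modes}

Fix admissible $\eta_1,\eta_2$. We abbreviate $W_i=W_{\eta_i}$ and $S=S(\eta_1,\eta_2)$, and define
\[
a(s,\omega)=\tfrac12\,\ell_s(\sk_s)\,\ell_s\big(E_2(\sigma\,\cdot)\big),\qquad
b(s,\omega)=\tfrac12\int_0^\infty\!\!\int_0^\infty\psi_{\eta_1}(x)E_1(\sigma(x+y))\psi_{\eta_2}(y)\,\rd x\,\rd y .
\]

\begin{lemma}\label{lem:factor}
If $z$ is regular for $\eta_1$ and $\eta_2$, then as operators on $L^\infty(m)$,
\begin{equation}\label{eq:factor}
Q(s)=\frac{a(s)\otimes b(s)}{W_1W_2}+O^*(e^{-L}).
\end{equation}
The functions $a=\sum a_j(\omega)s^j$ and $b=\sum b_j(\omega)s^j$ are holomorphic and bounded in a fixed disc. For each $j$, both $a_j$ and $b_j$ are real polynomials of degree $j$ in $1/\omega$ with bounded coefficients. Their leading coefficients have sign $(-1)^j$ and are bounded away from zero. They depend only on $(\bar\eta_1,\bar\eta_2)$, in a Lipschitz way.
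\end{lemma}

\begin{proof}
In $L^2(0,L)$ we have
\[
e_{\eta_2}=\tfrac12E_2(\sigma\,\cdot)+O(e^{-L}),\qquad K_{\eta_1}(\cdot,0)=\sk_s+O(e^{-L}),\qquad H_h\delta_0=O(e^{-L}\|h\|_\infty).
\]
By~\eqref{eq:HS}, the bilinear form of $H_h$ is bounded by $C\|h\|_\infty$ in the weighted norm of~\eqref{eq:slab}. We apply Lemma~\ref{lem:slab} to both of its arguments and extend the integration from $(0,L)^2$ to the quadrant. This gives~\eqref{eq:factor} with error $O^*(e^{-\gamma L})$, and $\gamma<1$ is arbitrary.

Each of $a,b$ has the form $\phi(s,s/\omega)$, where $\phi(s,y)$ is obtained by writing $1+y$ for the explicit $\sigma$. This $\phi$ is holomorphic and bounded in a fixed bidisc. So the coefficient of $s^j$ is a polynomial in $1/\omega$ with top coefficient $\partial_y^j\phi(0,0)/j!$. This number has sign $(-1)^j$, by Lemma~\ref{lem:half}(i),(iii) and because $(-1)^jE_n^{(j)}>0$. It is a Lipschitz function of $(\bar\eta_1,\bar\eta_2)\in[0,1]^2$, so it is bounded away from zero.
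\end{proof}

\begin{lemma}\label{lem:expand}
Let $B_\eta^\infty=\frac12(\chi_\eta,E_2(2L-\cdot))|_{s=0}$, a constant independent of $\omega$. Then
\begin{equation}\label{eq:B}
cL^{-2}e^{-L}\le B_\eta^\infty=O^*(e^{-L}),\qquad \|B_\eta-B_\eta^\infty\|_\infty\le e^{-(1+c)L},
\end{equation}
and
\begin{equation}\label{eq:mean}
Sh=0\quad\Longrightarrow\quad|\bar h|\le e^{-cL}\|h\|_\infty .
\end{equation}
Suppose also that $\lambda$ is bounded, and that $\lambda-\nu$ and all $|\xi_j(\eta_i)-\lambda|$ are at least a fixed positive number. Then
\begin{equation}\label{eq:expand}
S=B_{\eta_1}^\infty+F+\varrho\otimes1+E,\qquad F=\sum_{|z|<\lambda^2}\operatorname{Res}_s\frac{e^{sT}a(s)\otimes b(s)}{s\,W_1W_2},
\end{equation}
where $\|\varrho\|_\infty=O^*(e^{-L})$ and $\|E\|\le e^{-(1+c)L}$.
\end{lemma}

\begin{proof}
At $s=0$ the symbol~\eqref{eq:symbol} lies in $(0,1)$ for $\xi\ne0$. So the compact operator $K_\eta$ has norm less than one, and its Neumann series shows that $w_\eta\ge0$. The point $z=0$ is regular, and~\eqref{eq:slab} gives $\int_{L-1}^Lw_\eta\ge c/L$. Since $E_2(L+1)\ge ce^{-L}/L$, the lower bound on $B^\infty_\eta$ follows. The upper bound follows from $\|w_\eta\|=O^*(1)$.

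In the half-plane $\re z\le1$, points with $|z|\le2$ are regular, and Lemma~\ref{lem:sector} covers the others. Using~\eqref{eq:decay}, we move the integrals defining $B_\eta$ and $S$ to the line $\re z=1$. We cross only the pole $s=0$, and $|e^{sT}|\le e^{-cL}$ on the new line. This proves the last bound in~\eqref{eq:B}. With~\eqref{eq:factor}, it also gives
\[
Sh=\frac{a_0b_0}{W_1(0)W_2(0)}\,\bar h+O(e^{-cL}\|h\|_\infty).
\]
The factor in front of $\bar h$ is at least $cL^{-2}$, so~\eqref{eq:mean} follows.

For~\eqref{eq:expand}, move the integral of $Q$ to the line $\re z=\lambda^2$ instead. If some $\xi_j(\eta_i)$ is less than $\lambda$, add the boundary $\Gamma$ of the rectangle $1\le\re z\le\lambda^2$, $|\operatorname{Im}z|\le1$. Outside this rectangle, points of the half-plane $\re z\le\lambda^2$ are regular if $|z|\le2\lambda^2$, and are covered by Lemma~\ref{lem:sector} otherwise. So the deformation is justified.

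On the line, $|e^{sT}|=e^{-L\lambda^2/\nu^2}\le e^{-(1+c)L}$. On $\Gamma$ we have $|e^{sT}|\le e^{-cL}$, so replacing $Q$ by the main term of~\eqref{eq:factor} costs $O^*(e^{-(1+c)L})$. These two errors and $B_{\eta_1}-B^\infty_{\eta_1}$ make up $E$. At $s=0$, both $Q(0)h$ and its main term depend on $h$ only through $\bar h$. Their difference is therefore $\varrho\,\bar h$ with $\varrho=O^*(e^{-L})$.
\end{proof}

\subsection{Invertibility and orientation}

The \emph{index} of an invertible compact perturbation of the identity on $C(\Omega)$ means its Leray--Schauder degree on the unit ball~\cite{Deimling}. It is constant along paths of such operators, and it is the sign of the determinant when the perturbation has finite rank.

\begin{proposition}\label{prop:key}
Fix $\delta'>0$ and let $L$ be large, depending also on $\delta'$. Suppose that
\begin{equation}\label{eq:gap}
|\xi_j(\eta_i)-\nu|\ge\delta'\qquad\text{for all }j\ge1\text{ and }i=1,2,
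\end{equation}
and let $k_i=\#\{j:\xi_j(\eta_i)<\nu\}$. Then $S$ is invertible on $L^\infty(m)$ and $\|S^{-1}\|\le CL^2e^L$. If $\eta_1=\eta_2\in\cU$, then $B_{\eta_1}^{-1}S$ is invertible on $C(\Omega)$ and has index $(-1)^{k_1}$.
\end{proposition}

\begin{proof}
Use~\eqref{eq:expand} with $\lambda=\nu+\delta'/2$, and write $B^\infty=B^\infty_{\eta_1}$. Let $P(s)$ be the monic polynomial whose roots are the zeros of $sW_1W_2$ in $|z|<\lambda^2$, with multiplicity. Its degree is $n=1+k_1+k_2\le2N+1$, and its roots are real and $O(L^{-2})$. Put
\[
G(s)=\frac{e^{sT}P(s)}{sW_1W_2}.
\]

\emph{Step 1: reduction to a matrix.} The remainder of a holomorphic function $\phi$ modulo $P$ is given by Hermite's formula
\begin{equation}\label{eq:hermite}
\frac1{2\pi i}\oint\frac{\phi(t)}{P(t)}\,\frac{P(t)-P(s)}{t-s}\,\rd t ,
\end{equation}
where the contour encloses the roots. Let $\sum_{j<n}U_js^j$ and $\sum_{j<n}V_js^j$ be the remainders of $a$ and $b$. Taking a fixed circle in~\eqref{eq:hermite} gives
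\[
U_j=a_j+O(L^{-2}),\qquad V_j=b_j+O(L^{-2}).
\]
Since $P(0)=0$, the function $V_0$ is exactly the positive constant $b_0$. Regard $U=(U_j)$ as a map from $\mathbb R^n$ to functions, and let $V^*h=((V_j,h)_m)_j$. Then
\[
F=U\sC V^*,\qquad \sC_{jl}=\frac1{2\pi i}\oint\frac{s^{j+l}G(s)}{P(s)}\,\rd s\qquad(0\le j,l<n).
\]

\emph{Step 2: the matrix $\sC$.} We claim that
\begin{equation}\label{eq:C}
\|\sC^{-1}\|\le e^{(1-c)L},\qquad\text{and}\qquad\operatorname{sign}\det\sC=(-1)^{k_1}\ \text{ if }\eta_1=\eta_2 .
\end{equation}
If $n=1$, then $\sC=1/(W_1(0)W_2(0))\ge cL^{-2}$ and the claim is clear. Otherwise, the disc $|z|\le(\nu-\delta'/2)^2$ contains the roots of $P$, at a fixed distance from its boundary, and $G$ has no zeros in it. On the boundary,
\[
|1/G|\le L^Ce^{\tau(\nu-\delta'/2)^2}\le e^{(1-c)L}.
\]

Write $\sC=JM_G$. Here $J$ is the matrix $\sC$ with $G$ replaced by $1$, and $M_G$ represents multiplication by $G$ modulo $P$ in the basis $1,s,\dots,s^{n-1}$. The entries $J_{jl}$ are bounded. They vanish for $j+l<n-1$ and equal $1$ for $j+l=n-1$. So $J^{-1}$ is bounded and $\det J=(-1)^{n(n-1)/2}$. Next, $M_G^{-1}=M_{1/G}$, and~\eqref{eq:hermite} on the boundary of the disc bounds its entries by $L^Ce^{(1-c)L}$. This proves the first part of~\eqref{eq:C}.

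The eigenvalues of $M_G$ are the values of $G$ at the roots of $P$, with multiplicity. Hence
\begin{equation}\label{eq:det}
\det\sC=(-1)^{n(n-1)/2}\prod_{P(s)=0}G(s).
\end{equation}
If $\eta_1=\eta_2$, then $n=2k_1+1$, the nonzero roots are double, and $G(0)>0$. So the sign is $(-1)^{k_1(2k_1+1)}=(-1)^{k_1}$.

\emph{Step 3: inversion.} The term $\varrho\otimes1$ need not be small compared with $B^\infty$, but it can be absorbed into $U$. Let $\mathbf e$ be the row vector $(1,0,\dots,0)$ and put $\tilde U=U+b_0^{-1}\varrho\,\mathbf e\,\sC^{-1}$. Since $V_0=b_0$, we have $F+\varrho\otimes1=\tilde U\sC V^*$. By~\eqref{eq:C}, $\tilde U=U+o(1)$ and $B^\infty\sC^{-1}=o(1)$. Thus
\[
\mathsf N:=B^\infty\sC^{-1}+V^*\tilde U=\big((b_j,a_l)_m\big)_{j,l}+o(1).
\]
By Lemma~\ref{lem:factor}, the determinant of the last matrix is $\det\big(\int\omega^{-j-l}\rd m\big)_{j,l}$ times the product of the leading coefficients of all $a_j$ and $b_j$. That product is positive and bounded below. The Gram determinant is positive because $\Omega$ has at least $n$ points. So $\det\mathsf N\ge c$ and $\mathsf N^{-1}$ is bounded. The identity
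\[
(B^\infty+\tilde U\sC V^*)^{-1}=(B^\infty)^{-1}\big(1-\tilde U\mathsf N^{-1}V^*\big)
\]
shows that this inverse has norm at most $C/B^\infty$. Since $\|E\|=o(B^\infty)$, the operators
\[
S_t=B^\infty+\tilde U\sC V^*+tE,\qquad 0\le t\le1,
\]
are invertible, with inverses bounded by $C/B^\infty\le CL^2e^L$. In particular this holds for $S_1=S$.

If $\eta_1=\eta_2\in\cU$, the same argument works in $C(\Omega)$. Dividing $S_t$ by the positive function $B^\infty+t(B_{\eta_1}-B^\infty)$ gives a path of invertible compact perturbations of the identity, by Lemma~\ref{lem:secant}. The determinant at $t=0$ is
\[
\det\big(1+\sC V^*\tilde U/B^\infty\big)=\det(\sC/B^\infty)\,\det\mathsf N ,
\]
and its sign is $(-1)^{k_1}$.
\end{proof}

\section{Uniqueness and non-uniqueness}\label{sec:proofs}

For $\eta_1\in\cU$, the coefficients in $\cU$ with the same data as $\eta_1$ are the zeros of
\[
\Phi(\eta)=\frac{d(\eta)-d(\eta_1)}{B_\eta}=\eta-\frac{d(\eta_1)-A_\eta}{B_\eta}.
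\]
By~\eqref{eq:B}, $B_\eta$ is bounded away from zero for fixed large $L$. By Lemma~\ref{lem:secant}, $\Phi$ is a compact perturbation of the identity, jointly in $\eta$ and the parameters $\eta_1,T$ when the latter range over compact sets. Its derivative at $\eta_1$ is $B_{\eta_1}^{-1}S(\eta_1,\eta_1)$.

Consider a bounded neighborhood of $\eta_1$ with closure in $\cU$, and suppose that the gap condition~\eqref{eq:gap} holds throughout this closure. By~\eqref{eq:secant} and Proposition~\ref{prop:key}, $\eta_1$ is the only zero of $\Phi$ there. The Leray--Schauder degree of $\Phi$ on the neighborhood is then
\begin{equation}\label{eq:degree}
(-1)^{\#\{j\,:\,\xi_j(\eta_1)<\nu\}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Here $\nu$ is at distance at least $\delta$ from every interval $[(j-\frac12)\pi,j\pi]$. So~\eqref{eq:gap} holds for all admissible pairs, and the estimate follows from~\eqref{eq:secant} and Proposition~\ref{prop:key}.

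(b) For $\vartheta\in[L^{-2},\frac12]$, take $\eta_1=1-\vartheta\zeta$ and $\eta=1-\vartheta\zeta(1+h)$ with $\|h\|_\infty\le r$. These coefficients lie in $\cU$. The maps
\[
\Psi_\vartheta(h)=-(\vartheta\zeta)^{-1}\Phi(\eta)
\]
form a homotopy of compact perturbations of the identity on this ball. Each is conjugate to $\Phi$, so the degree is unchanged by the substitution.

At $\vartheta=L^{-2}$, Lemma~\ref{lem:half}(ii) gives $\Bi=O(1/L)$ on the whole ball. So $\xi_j=(j-\frac12)\pi+o(1)$, and the degree is $(-1)^k$ by~\eqref{eq:degree}. At $\vartheta=\frac12$ we have $\Bi\ge cL$. So $\xi_j=j\pi+o(1)$, and the degree is $(-1)^{k-1}$. By homotopy invariance, some $\Psi_\vartheta$ with $L^{-2}<\vartheta<\frac12$ vanishes at a point with $\|h\|_\infty=r$. This is the required twin.

(c) If $\eta_1,\eta_2$ are twins, then $S(\eta_1-\eta_2)=0$. So for every fixed $\delta'>0$, condition~\eqref{eq:gap} fails once $L$ is large. Only $\xi_k$ can approach $\nu$, so one of the twins has $\xi_k=\nu+o(1)$. By~\eqref{eq:xi}, its Biot number is $-\nu\cot\nu+o(1)$, and Lemma~\ref{lem:half}(ii) gives the claim for that twin. By~\eqref{eq:mean} we have $|\bar\eta_1-\bar\eta_2|\le e^{-cL}$, so the claim also holds for the other.
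\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
On the ball $\|\eta-\eta_1\|_\infty\le r_0$ we have $\Bi\ge cL$, so $\xi_j=j\pi+o(1)$. By~\eqref{eq:degree}, the degree of $\Phi$ on the ball of radius $r$ is $(-1)^{k-1}$ at $\nu=k\pi-\delta$ and $(-1)^k$ at $\nu=k\pi+\delta$. Hence $\Phi$ vanishes on the boundary of this ball at some intermediate reading time.
\end{proof}

\section{Consequences for the minimization process}\label{sec:sgd}

A change of orientation alone does not give an open set of twins, since the data map could collapse curves to points. We now rule this out for $\frac\pi2+\delta\le\nu\le\pi-\delta$.

Let $\cF$ be the set of all admissible coefficients with given data, and suppose that it has at least two elements. Let $\eta_c$ be the constant coefficient equal to the mean of one of them. By Theorem~\ref{thm:main}(c) and~\eqref{eq:mean}, every $\eta\in\cF$ satisfies
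\[
|\bar\eta-\eta_c|\le e^{-cL},\qquad \|\eta-\eta_c\|_{L^1(m)}=O(1/L),\qquad \xi_1(\eta)=\nu+o(1).
\]
For bounded $z$ it follows that
\[
\|\cT_\eta(s)-\cT_{\eta_c}(s)\|\le C\big(|\bar\eta-\eta_c|+|s|\,\|\eta-\eta_c\|_{L^1(m)}\big)=O(L^{-3}),
\]
and so $W_\eta=W_{\eta_c}+O(L^{-2})$. Let $z(\eta)$ be the zero of $W_\eta$ near $\nu^2$. On a small fixed disc about $z=\nu^2$, we obtain
\begin{equation}\label{eq:local}
W_\eta=(z-z(\eta))\big(g(z)+O(L^{-2})\big),\qquad z(\eta)=z(\eta_c)+O(L^{-2}).
\end{equation}
Here $g=W_{\eta_c}/(z-z(\eta_c))$ is real on the real axis and satisfies $c\le|g|\le C$.

\begin{lemma}\label{lem:fold}
There is a number $z_\cF$ with the following property. If $\eta_1,\eta_2\in\cF$, possibly equal, and $S(\eta_1,\eta_2)$ is not injective, then
\begin{equation}\label{eq:sum}
z(\eta_1)+z(\eta_2)=z_\cF+O(L^{-3}).
\end{equation}
Moreover, all $\eta_1,\eta_2\in\cF$ satisfy
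\begin{equation}\label{eq:diff}
|z(\eta_1)-z(\eta_2)|\ge cL^{-1}\|\eta_1-\eta_2\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Write $z_i=z(\eta_i)$, and let $s_i$ be the corresponding values of $s$. Put $\Pi h=h-\bar h$ and $p=\Pi(1/\omega)$. Since $a_0$ and $b_0$ are constants, we can write $\Pi a=s\tilde a$ and $\Pi b=s\tilde b$ with $\tilde a,\tilde b$ holomorphic.

Suppose that $Sh=0$ and $\|h\|_\infty=1$. Apply $\Pi$ to~\eqref{eq:expand} with $\lambda=5\pi/4$. This removes the residue at $s=0$. The sum of the other residues is $O^*(e^{-L})$, as one sees by integrating over an arbitrarily small fixed circle about $z=\nu^2$. Using~\eqref{eq:B} and~\eqref{eq:mean}, we get
\begin{equation}\label{eq:near}
(1+\sF)\Pi h=O(e^{-cL}),\qquad \sF=\frac1{B_{\eta_1}^\infty}\sum_{s_1,s_2}\operatorname{Res}_s\frac{e^{sT}s\,\tilde a\otimes\tilde b}{W_1W_2},\qquad\|\sF\|=O^*(1).
\end{equation}

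We first locate the spectrum of $\sF$. Repeat Step 1 of Proposition~\ref{prop:key} with $P=(s-s_1)(s-s_2)$ and $G=e^{sT}sP/(W_1W_2)$. This gives $B_{\eta_1}^\infty\sF=U\sC V^*$, where
\[
U=(\Pi a_1,\Pi a_2)+O(L^{-2}),\qquad V=(\Pi b_1,\Pi b_2)+O(L^{-2}).
\]
As in Step 3, $\det V^*U>0$, because $\Pi(\omega^{-1})$ and $\Pi(\omega^{-2})$ are linearly independent. The function $G$ is real and has no zeros between $s_1$ and $s_2$, so $\det\sC<0$ by~\eqref{eq:det}. Thus $\sF$ has exactly two nonzero eigenvalues $\mu_-<0<\mu_+$, and $\sF(\sF-\mu_-)(\sF-\mu_+)=0$. Applying this identity to $\Pi h$ and using~\eqref{eq:near} yields
\begin{equation}\label{eq:mu}
\mu_-=-1+O(e^{-cL}).
\end{equation}

Next we compute $\sF$ to relative accuracy $L^{-2}$. The identity $w_{\eta_1}-w_{\eta_c}=R_{\eta_c}H_{\eta_1-\eta_c}\chi_{\eta_1}$ at $s=0$ gives $B^\infty_{\eta_1}=B^\infty_{\eta_c}(1+O(e^{-cL}))$. By Lemma~\ref{lem:factor}, $\tilde a\otimes\tilde b$ is a positive multiple of $p\otimes p+O(L^{-2})$, with a multiplier that depends only on $\eta_c$. By~\eqref{eq:local}, $\sF$ is therefore a positive constant, depending only on $\eta_c$ and $L$, times the divided difference at $z_1,z_2$ of
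\[
e^{-\tau z}\phi(z)\big(p\otimes p+O(L^{-2})\big),\qquad\phi(z)=z/g(z)^2 .
\]
The error term is holomorphic on a fixed disc. The divided difference is the average of the derivative over the segment from $z_1$ to $z_2$. On this segment, $\phi'-\tau\phi$ is negative, is comparable to $\tau$ in size, and equals its value at $z(\eta_c)$ up to a factor $1+O(L^{-2})$. The average of $e^{-\tau z}$ is $e^{-\tau(z_1+z_2)/2}(1+O(L^{-2}))$, because $\tau|z_1-z_2|=O(1/L)$. Hence
\begin{equation}\label{eq:Fform}
\sF=-x_\cF\,e^{-\tau(z_1+z_2)/2}\big(p\otimes p+O(L^{-2})\big),
\end{equation}
where $x_\cF>0$ depends only on $\eta_c$, $L$ and $T$.

The operator $p\otimes p$ has the simple eigenvalue $(p,p)_m>0$. So~\eqref{eq:Fform} produces a negative eigenvalue of $\sF$, which must be $\mu_-$. By~\eqref{eq:mu},
\[
x_\cF\,e^{-\tau(z_1+z_2)/2}\,(p,p)_m=1+O(L^{-2}).
\]
Taking logarithms proves~\eqref{eq:sum}. Returning to~\eqref{eq:near}, we also find $h=p\,(p,h)_m/(p,p)_m+O(L^{-2})$. After rescaling, every $h$ in the kernel of $S$ thus satisfies
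\begin{equation}\label{eq:ph}
|(p,h)_m|\ge c\|h\|_\infty .
\end{equation}

For~\eqref{eq:diff}, take $h=\eta_1-\eta_2$, which is in the kernel of $S$, and set $s=s_2$. The half-line solutions satisfy
\[
(1-K_{\eta_2}^+)(\psi_{\eta_1}-\psi_{\eta_2})=\tfrac12\int h\int_0^\infty E_1(\sigma(x+y))\,\psi_{\eta_1}(y)\,\rd y\,\rd m .
\]
Since $1-\bar\eta_i=O(1/L)$, the operators $\cT_{\eta_i}(s)$ are within $O(1/L)$ of the one with $s=0$ and $\bar\eta=1$, for which $\psi\equiv1$. We have $\partial_\sigma E_1(\sigma y)=-e^{-\sigma y}/\sigma$, and $\bar h$ is controlled by~\eqref{eq:mean}. So the right side equals
\[
-\tfrac12s\,(p,h)_m\,e^{-x}+O\big(|s|L^{-1}\|h\|_\infty\big)\qquad\text{in }X_{1/2}.
\]
Lemma~\ref{lem:half}(iv) and~\eqref{eq:ph} give $|\beta_{\eta_1}-\beta_{\eta_2}|\ge cL^{-2}\|h\|_\infty$. Finally, since $\alpha_\eta=1-\beta_\eta$,
\[
W_1-W_2=(\beta_{\eta_1}-\beta_{\eta_2})\Big(\beta_\circ L\,\frac{\sin\sqrt z}{\sqrt z}+O(1)\Big).
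\]
At $z=z_2=\nu^2+o(1)$, the sine is bounded away from zero and $W_2$ vanishes. So $|W_1(s_2)|\ge cL^{-1}\|h\|_\infty$, and~\eqref{eq:diff} follows from~\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fold}]
(a) Let $\eta_3$ be any admissible coefficient with the data of $\eta_1$ and $\eta_2$. If neither $S(\eta_3,\eta_1)$ nor $S(\eta_3,\eta_2)$ were injective,~\eqref{eq:sum} would give $z(\eta_1)-z(\eta_2)=O(L^{-3})$. For large $C_0$ this contradicts~\eqref{eq:diff}. So one of the two operators is injective, and~\eqref{eq:secant} forces $\eta_3\in\{\eta_1,\eta_2\}$.

Now take $\eta_3=\eta_1$. Since $S(\eta_1,\eta_2)$ is not injective, $d'(\eta_1)$ is injective. It is then invertible on $C(\Omega)$ by the Fredholm alternative. The same holds at $\eta_2$.

(b) Take the twins of Theorem~\ref{thm:main}(b) with $k=1$ and $r=\frac12$. Part (c) of that theorem gives $\vartheta\ge c/L$, so $\|\eta_1-\eta_2\|_\infty\ge c/L$. By (a) and the inverse function theorem, every coefficient near $\eta_1$ has a twin near $\eta_2$. On a small enough neighborhood, (a) applies to each of these pairs.

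(c) Along the path $\eta_1=1-\vartheta\zeta$, the index of $B_{\eta_1}^{-1}d'(\eta_1)$ differs at $\vartheta=L^{-2}$ and $\vartheta=\frac12$. So $d'(\eta_1)h=0$ for some intermediate $\vartheta$ and some nonzero $h\in C(\Omega)$. Suppose that~\eqref{eq:tcc} holds near this $\eta_1$. Then $d(\eta_1+th)=d(\eta_1)$ for small $t$. By analyticity, this holds as long as $\eta_1+th\in\cU$. Since $\eta_1$ has twins, $\vartheta\ge c/L$. Thus $d$ is constant on a segment of length at least $c/L$, which contradicts (a).

(d) The loss has exactly two zeros in $\cU$, so it is not convex. In the rest of the proof, constants may depend on $L$, $T$, $\eta_*$ and the weights. Since $d'(\eta')$ is invertible and every $\mathcal L_i$ vanishes at $\eta'$, there is a ball $|\eta-\eta'|\le\rho_0$ in $\cU$ on which
\[
\nabla\mathcal L(\eta)\cdot(\eta-\eta')\ge c|\eta-\eta'|^2,\qquad|\nabla\mathcal L_i(\eta)|\le C|\eta-\eta'| .
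\]
For small $\epsilon$ and $\eta^n$ in this ball, it follows that
\[
\mathbb E\big[|\eta^{n+1}-\eta'|^2\,\big|\,\eta^n\big]\le(1-c\epsilon)|\eta^n-\eta'|^2 .
\]
So $(1-c\epsilon)^{-n}|\eta^n-\eta'|^2$, stopped on leaving the ball, is a nonnegative supermartingale. By the maximal inequality, the iteration leaves the ball with probability at most $|\eta^0-\eta'|^2/\rho_0^2$. The supermartingale is almost surely bounded, so on the complementary event the iteration converges to $\eta'$.
\end{proof}

\appendix

\section{The half-line problem}

We prove Lemma~\ref{lem:half}. At $s=0$ this is a version of the Milne problem, compare~\cite{BSS}. We need uniformity up to total reflection, so we give the details.

It suffices to prove invertibility at $s=0$. Indeed, $\cT_\eta(0)$ depends affinely on $\bar\eta\in[0,1]$, so its inverse is then uniformly bounded and Lipschitz in $\bar\eta$. A Neumann series extends the inverse to a disc that does not depend on $\eta$. We therefore take $s=0$, let $\eta\in[0,1]$ be constant, and write $K=K_\eta^+$. The modes are $\alpha+\beta x$.

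\emph{The Fredholm index.} We use Krein's theorem~\cite{Krein}. Let $\phi\in L^1(\mathbb R)$, and suppose that $1-\int e^{i\xi x}\phi(x)\,\rd x$ has no real zero. Then $\rho\mapsto\rho-\int_0^\infty\phi(\cdot-y)\rho(y)\,\rd y$ is Fredholm on $L^2(0,\infty)$, and its Fredholm index is minus the winding number of that function.

After conjugation by $e^{\gamma x}$, the convolution part of $K$ has $\phi=e^{\gamma x}\sk_0$. By~\eqref{eq:symbol}, the symbol is
\[
y^2\int_0^1\frac{\mu^2\,\rd\mu}{1+\mu^2y^2},\qquad y=\xi-i\gamma .
\]
The integral has positive real part, because $\re(1+\mu^2y^2)\ge1-\gamma^2$. The symbol tends to $1$ as $\xi\to\pm\infty$, and the argument of $y^2$ increases by $2\pi$. So the winding number is $1$. The reflected part of $K$ is compact by~\eqref{eq:HS}. Thus $1-K$ has Fredholm index $-1$ on $X_\gamma$. Adding two unknowns and one equation shows that $\cT_\eta(0)$ has Fredholm index $0$.

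\emph{Injectivity and positivity.} Direct integration gives
\begin{equation}\label{eq:moments}
(1-K)1=\tfrac12(1-\eta)E_2,\qquad(1-K)x=-\tfrac12(1+\eta)E_3 .
\end{equation}
Suppose that $\alpha+\beta x+\rho$ is a real solution of the homogeneous equation, with $\beta\ge0\ge\alpha$. We claim that $\beta=0$ and $\rho=0$. We have
\[
(1-K)\rho=g_0,\qquad g_0=\tfrac12(1+\eta)\beta E_3-\tfrac12(1-\eta)\alpha E_2\ge0 .
\]
Since $\sk_0\in L^2$, the function $\rho=K\rho+g_0$ is continuous and tends to zero. The kernel of $K$ is strictly positive and $K1\le1$. At a negative minimum we would thus have $K\rho>\rho$, which is impossible. So $\rho\ge0$. Pairing with $x$ gives
\[
-\tfrac12(1+\eta)(E_3,\rho)=(x,g_0).
\]
The left side is nonpositive and the right side is nonnegative. Both vanish, which proves the claim.

If $\alpha+\beta=0$, we can arrange $\beta\ge0\ge\alpha$ by a change of sign. The claim then shows that $\cT_\eta(0)$ is injective, hence invertible. Applied to $\pm\psi_\eta$, for which $\alpha_\eta+\beta_\eta=1$, it gives $\alpha_\eta>0$ and $\beta_\eta\ge0$. So $\psi_\eta$ is continuous, with a positive limit at infinity, possibly $+\infty$. The same minimum argument excludes a nonpositive minimum. For $\eta=1$, formula~\eqref{eq:moments} shows that $\psi_\eta\equiv1$. This proves (i).

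\emph{The flux identity.} Let $\psi=\alpha+\beta x+\rho$ solve $(1-K)\psi=F$. Integrate this equation over $(0,\infty)$, using~\eqref{eq:moments}, $\int E_2=\frac12$ and $\int E_3=\int xE_2=\frac13$. The result is
\[
\beta=\tfrac32(1-\eta)(\psi,E_2)-3\int_0^\infty F .
\]
For $\eta=1$ this is (iv). For $F=0$ it gives (ii), because $(\psi_\eta,E_2)$ is positive, is Lipschitz in $\eta\in[0,1]$, and equals $\frac12$ at $\eta=1$.

Finally, if $\ell_0(F)=0$, then $\alpha=\beta=0$ and $F=(1-K_\circ^+)\rho$ with $\rho\in X_\gamma$. By symmetry of the kernel, $(F,\psi_\circ)=0$. So the nonzero real functional $(\cdot,\psi_\circ)$ vanishes on the kernel of $\ell_0$, and (iii) follows. \qed

\end{document}
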